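# The Winning Probability of a Small Mafia against Detectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Mafia sets a small group whose members know each other against a large group whose members do not. Without detectives, the game with $R$ players is balanced when the mafia size $M$ is of order $\sqrt R$. Braverman, Etesami and Mossel showed that one detective moves the balance to linear $M$. Prompted by an example of Yao, we ask whether the scale $\sqrt R$ then disappears from the game. It does not. In their model, where private messages are allowed and the roles of eliminated players are revealed, we prove that against any fixed number $d\ge1$ of detectives a mafia of size $M=o(R)$ wins with probability of order $M(M+\sqrt R)^{d-1}/R^d$ under optimal play. If $R$ is odd, or if $M/\sqrt R\to\infty$, the probability is asymptotic to $R^{-d/2}F_d(M/\sqrt R)$ for an explicit function $F_d$. In particular, for odd $R$, a single mafia member beats a single detective with probability $(1+o(1))/R$.

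## 1. Introduction

In the mafia game, the players remove one of their number by a vote each day, and the mafia removes one civilian each night. Some civilians may be detectives, who secretly examine one player per round. Let $w(R,M,d)$ be the probability that $M$ mafia members win under optimal play, when there are $R$ players in all and $d$ of them are detectives.

Braverman, Etesami and Mossel [1] proved that the balanced mafia size is of order $\sqrt R$ without detectives and of order $R$ with one detective. Yao [2] gave two-sided bounds of the form $M/\sqrt R$, up to correction factors, for the game without detectives. He left open how detectives change the behavior of the game. To illustrate the difficulty, he considered the hypothetical formula $w(R,M,1)=M/(M+\sqrt R)$, in which the square-root scale survives the detective.

This paper asks what actually becomes of that scale. We use the model of [1], with private messages and revealed roles. For fixed $d\geq1$ and $1\le M=o(R)$, the answer is

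$$w(R,M,d)\asymp\frac{M}{M+\sqrt R}\left(\frac{M+\sqrt R}{R}\right)^d .$$

Thus Yao's function appears as a factor, and each detective multiplies it by $(M+\sqrt R)/R$. For $d\ge2$, the dependence on $M$ changes from linear to degree $d$ at $M\asymp\sqrt R$. For $d=1$, the square roots cancel, but the scale remains visible in the constant. For odd $R$, the ratio of $w(R,M,1)$ to $M/R$ tends to $1$ when $M\ll\sqrt R$ and when $\sqrt R\ll M\ll R$, whereas it tends to $1.054\ldots$ when $M\sim\sqrt R$.

Section 2 fixes the rules and reviews earlier results. Section 3 solves an auxiliary game in which some civilians are secretly certified as innocent. Section 4 gives matching strategies for the two sides and proves the main result, Theorem 4. Section 5 discusses consequences and open cases, and Section 6 concludes.

## 2. Earlier Results and What They Leave Open

We use the rules of [1]. Roles are dealt uniformly at random. The mafia members know each other, and each of the $R-M$ civilians, including the $d$ detectives, knows only his own role. A round has three parts.

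1. By day, the living players talk over a broadcast channel and authenticated private channels. They then eliminate one player by plurality vote, with ties broken at random.
2. By night, the mafia eliminates one civilian.
3. Each living detective learns whether one player of his choice belongs to the mafia.

The role of every eliminated player is announced. A side wins when the other has been eliminated.

A *protocol* specifies the behavior of each seat for each civilian role and each sequence of observations, using independent private coins. The mafia knows the protocol and may deviate from it arbitrarily. We define $w(R,M,d)$ as the infimum over protocols of the supremum over mafia strategies of the mafia's winning probability. The paper [1] also allows anonymous ballots and simultaneous messages, and requires polynomial running time. Our results hold with or without these provisions.

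The known quantitative bounds for a small mafia facing detectives are as follows.

**Conclusion 1** ([1], Claims 6–10). *For fixed $0<\eta<1/2$ and large $R$,*
$$w(R,\eta R,d)\ge\frac{\eta^2}{72}\left(\frac{\eta}{8d}\right)^d.$$
*For fixed small $\eta$ and large $R$, $w(R,\eta R,1)=O(\sqrt\eta)$.*

These bounds do not depend on $R$. The bounding functions in Yao's Example 2 do, so that example does not contradict [1]. It does point to a range that Conclusion 1 leaves untreated, since no rate is given for $M=o(R)$. Even for $w(R,1,1)$, the discussion in [2] records only that it is positive and tends to zero.

Without detectives, Migdał [3] found a closed formula and its dependence on parity, and Huang and Xiao [4] report a limiting curve for even $R$. Wang [5] studied one detective who speaks publicly and cannot be impersonated. To our knowledge, the order of $w(R,M,d)$ for $M=o(R)$ was not known for any $d\ge1$.

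We use several ideas from [1]: letting the mafia imitate civilians, drawing queries in advance, eliminating self-declared detectives to authenticate them, and protecting a secret group of verified civilians. The last idea leads to the urn of Section 3, which is bounded in [1] by a supermartingale. We solve this urn by relating it to the crossout procedure, whose independence property is due to Billera, Levine and Mészáros [6].

## 3. Winning Probability with Certified Civilians

Consider $v$ *certified* civilians, $u$ *plain* civilians and $m$ mafia members, and put $N=u+v+m$. Two kinds of steps alternate, starting with a day.

- A day removes a uniformly chosen player who is not certified, or a certified player if there is no other.
- A night removes a uniformly chosen civilian, or a mafia member if there is no civilian.

We call this process the *urn*. Let $P(N,v,m)$ be the probability that the last survivor is a mafia member. Let $P^+(N,v,m)$ be the probability that at least one of the last two survivors is. Then $P\le P^+$, with equality for odd $N\ge3$, because the step from two players to one is then a night. Yao's function $W(n,m)$ is $P(n+m,0,m)$.

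Rank the types as certified $<$ plain $<$ mafia. Call a function of the state $(u,v,m)$ *increasing* if raising the type of one player never decreases it. Write $\mathcal Df$ and $\mathcal Nf$ for the expectation of $f$ after a day and after a night. Thus $\mathcal D\mathcal Nf$ is the expectation after a day followed by a night.

**Lemma 1.** *Let $f$ be increasing.*

(a) *$\mathcal Df$ and $\mathcal Nf$ are increasing. Hence so are $P$ and $P^+$.*

(b) *$\mathcal D\mathcal Nf\ge\mathcal N\mathcal Df$.*

(c) *If $v\ge1$, then $f(u,v-1,m)\ge\mathcal Df(u,v,m)$. If $u\ge1$, then $\mathcal Nf(u,v,m)\ge f(u-1,v,m)$.*

**Proof.** Removing a player of lower type leaves a higher state, which gives (c).

For (a), raise a player $z$ from certified to plain. A night can remove the same player in both states. For a day, choose the victim in the higher state first. If he is not $z$, remove him in both states. If he is $z$, choose the victim $z'$ in the lower state afresh. The lower state then retains a certified player where the higher one retains a player of the type of $z'$, so the order is preserved. Raising $z$ from plain to mafia is symmetric, with day and night exchanged.

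For (b), make two independent lists. The day list has the uncertified players in random order, followed by the certified players. The night list has the civilians in random order, followed by the mafia. Each step removes the first living player on its list. If the lists have different heads, the order of the two steps is immaterial.

If they have the same head, day-then-night also removes the second player on the night list, while night-then-day also removes the second player on the day list. The former is a mafia member only if all players other than the head are, and the latter is certified only if all players other than the head are. So the type of the former is at most that of the latter. □

We now introduce a second process. Give $L$ players independent uniform marks $(X,Y)\in[0,\sqrt L]^2$. Starting with a day, let each day remove the living player with the largest $X$, and each night the one with the largest $Y$. This is the crossout procedure of [6]. *Step $k$* is the step taken when $k$ players are alive, and $z_k$ is its victim.

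Let $A$ consist of the $a$ players with the smallest $X$, and $B$ of the $b$ players with the smallest $Y$. Let $a_k$ and $b_k$ count the members of $A$ and $B$ among $z_1,\dots,z_k$. Write $(n)_r=n(n-1)\cdots(n-r+1)$.

**Lemma 2.** *The sequences $(a_k)$ and $(b_k)$ are independent. If $(n_k)$ is either of them, $n=n_L$ and $1\le r\le k\le L$, then*

$$\mathbb E(n_k)_r\le\left(n\sqrt{\frac{k+1}{L}}\right)^r \tag{1}$$

*and, for $n\ge1$,*

$$\Pr(n_k<k)\le\left(\frac{k+r}{n}\sqrt{\frac{L+1}{k}}\right)^r. \tag{2}$$

**Proof.** The independence is contained in [6], and we recall the reason. The permutation relating the two orders of the living players is uniform. A day victim has the top $X$-rank and a uniform $Y$-rank among them, and his removal leaves a uniform permutation independent of that rank. Nights are symmetric. So these uniform ranks are all independent. The day ranks determine $(b_k)$, and the night ranks determine $(a_k)$.

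Each sequence therefore has two alternating kinds of steps. At a *random* step $l$, it decreases with probability $n_l/l$. At any other step, it decreases only if $n_l=l$.

A random step multiplies the expectation of $(n_l)_r$ by $1-r/l\le(1-1/l)^r$, and the other steps cannot increase it. Since $(1-1/l)^2\le(l-1)/(l+1)$, the product over random steps $l>k$ telescopes, giving (1).

For (2), put
$$Z_l=\frac{\mathbf 1\{n_l<l\}}{(n_l+1)\cdots(n_l+r)}.$$
A random step multiplies its expectation by at most $1+r/l\le((l+1)/(l-1))^{r/2}$, and the other steps cannot increase it. Hence $\mathbb EZ_k\le n^{-r}((L+1)/k)^{r/2}$. Finally, $Z_k\ge(k+r)^{-r}$ when $n_k<k$. □

To connect the two processes, choose an integer $c\ge0$, set

$$L=N+c,\qquad a=v+c,\qquad b=m+c,$$

and condition on $|A\cap B|=c$. Regard $A\setminus B$ as certified, $B\setminus A$ as mafia, and the players outside $A\cup B$ as plain. Let

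$$J=\max\{k\ge0: a_k=k\text{ or }b_k=k\}.$$

Given $A$ and $B$, the $X$-order outside $A$ and the $Y$-order outside $B$ are independent and uniform. So until $J$ players remain, the players outside $A\cap B$ follow the urn, and no member of $A\cap B$ is removed. At that time the remaining urn players, if any, are all certified or all mafia.

Taking $c=0$ expresses the urn through two independent processes with only two types each.

**Theorem 1.** *Take $L=N$, $a=v$, $b=m$, and let $K=\max\{k\ge0:b_k=k\}$. Then*

$$P(N,v,m)=\frac{\binom Nv}{\binom{N-m}{v}}\sum_{k\ge1}\Pr(K=k)\Pr(a_k=0). \tag{3}$$

**Proof.** We have $P(N,v,m)=\Pr(K\ge1\mid A\cap B=\emptyset)$, and the prefactor is $1/\Pr(A\cap B=\emptyset)$. By independence, it suffices to show that on $\{K=k\}$, with $k\geq1$, the sets $A$ and $B$ are disjoint exactly when $a_k=0$.

The last $k$ players lie in $B$, so disjointness implies $a_k=0$. Conversely, let $a_k=0$. Then $z_1\notin A$, so no day victim lies in $A$. If a night victim $z_l$ lies in $B$, then $b_l=l$, so $l\le k$ and $z_l\notin A$. Thus no player lies in both sets. □

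A different choice of $c$ gives tail bounds.

**Theorem 2.** *For all states with $N\ge2$,*

$$P^+(N,v,m)\le m\sqrt{3/N}. \tag{4}$$

*For each $\varepsilon>0$ there are $C,\gamma>0$ such that, if $m\ge1$ and $v,m\le N/4$, then*

$$P^+(N,v,m)\le C\frac m{\sqrt N}e^{-\gamma v^2/N}\qquad\text{when }v\ge(1+\varepsilon)m, \tag{5}$$

$$1-P(N,v,m)\le Ce^{-\gamma m^2/N}\qquad\text{when }m\ge(1+\varepsilon)v. \tag{6}$$

**Proof.** By Lemma 1, it suffices to prove (4) for $v=0$. With $c=0$, the left side is then $\Pr(b_2\ge1)$, and (1) applies.

For the other bounds, take $c=\lfloor vm/u\rfloor\le\min(v,m)/2$. The hypergeometric probabilities $p_j=\Pr(|A\cap B|=j)$ are unimodal, and

$$\frac{p_{c+1}}{p_c}=\frac{vm}{(c+1)(u+1)}\le1,\qquad \frac{p_{c-1}}{p_c}=\frac{cu}{(v+1)(m+1)}\le1.$$

So $c$ is a mode. By Markov's inequality, at least half of the mass lies in $[0,2ab/L]$. Therefore

$$1/p_c\le2+4ab/L\le2+9vm/N. \tag{7}$$

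Suppose a mafia member is among the last two survivors of the urn. Then at most one of the last $J$ players lies outside $B$, and a night removes him within two steps if he is not removed sooner. So $a_{k+2}=k+2$ implies $b_k=k$. Also $b_2\ge1$. This is immediate if $J\ge2$ or $c=0$, and otherwise $z_1\in A\cap B$. By independence, for $1\le k\le L-2$,

$$p_cP^+(N,v,m)\le\Pr(b_k=k)+\Pr(b_2\ge1)\Pr(a_{k+2}<k+2). \tag{8}$$

If the last survivor of the urn is not a mafia member, then $a_J=J$, so $b_k=k$ implies $a_k=k$. Hence

$$p_c\,(1-P(N,v,m))\le\Pr(a_k=k)+\Pr(b_k<k). \tag{9}$$

In proving (5), we may assume by (4) that $v^2/N$ exceeds a large constant. Put $q=(1+\varepsilon/2)^{-1/2}$ and $\delta=(1-q)/2$. Since $a-b\ge\varepsilon m$ and $b\le3m/2$, we have $b\le q^2a$. Take

$$k=\lceil q^2a^2/L\rceil,\qquad r=\lceil\delta k\rceil.$$

Then $k$ is large, and $k\le L-2$ because $a\le3N/8$. Lemma 2 and $(k)_r\ge(k-r)^r$ give $\Pr(b_k=k)\le\theta_1^r$ and $\Pr(a_{k+2}<k+2)\le\theta_2^r$, where, as $k\to\infty$,

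$$\theta_1=\frac{b}{k-r}\sqrt{\frac{k+1}L}\le\frac{q+o(1)}{1-\delta},\qquad \theta_2=\frac{k+2+r}{a}\sqrt{\frac{L+1}{k+2}}=q(1+\delta)+o(1).$$

Both are at most some $\theta<1$ depending only on $\varepsilon$. Moreover, $\theta_1$ and $\Pr(b_2\ge1)$ are both $O(m/\sqrt N)$. So the right side of (8) is $O(\theta^{r}m/\sqrt N)$. Since $r$ is at least a constant times $v^2/N$, the factor in (7) is absorbed by the exponential, and (5) follows.

Exchanging $a$ and $b$ in the choice of $k$, and using (9), proves (6) in the same way. □

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\mu,\nu\ge0$ define

$$H(\mu,\nu)=2e^{\mu\nu}\left[\sqrt{2\pi}\,\mu\,\Phi(-\mu)\Phi(-\nu)+e^{-\mu^2/2}\int_0^\infty(\cosh\mu t-1)\varphi(t+\nu)\,dt\right]. \tag{10}$$

Completing the square gives

$$H(\mu,\nu)=\Phi(\mu-\nu)+e^{2\mu\nu}\Phi(-\mu-\nu)-2\sqrt{2\pi}\,e^{\mu\nu}\Phi(-\nu)\big(\varphi(\mu)-\mu\Phi(-\mu)\big). \tag{11}$$

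By (10), $H(\mu,\nu)/\mu$ extends to a positive continuous function on $[0,\infty)^2$, with value $\sqrt{2\pi}\,\Phi(-\nu)$ at $\mu=0$.

**Theorem 3.** *Let $N\to\infty$ through odd integers, with $m\ge1$, $m/\sqrt N\to\mu<\infty$ and $v/\sqrt N\to\nu<\infty$. Then*

$$\frac{\sqrt N}{m}P(N,v,m)\to\frac{H(\mu,\nu)}{\mu}. \tag{12}$$

*There is also a constant $\gamma_0>0$ such that, for $N$ of either parity,*

$$P(N,v,m)\ge\gamma_0\,m/\sqrt N\qquad\text{when }v,m\le\gamma_0\sqrt N. \tag{13}$$

**Proof.** We use the setting of Theorem 1. First let $m\le\sqrt N$, with $N$ of either parity. Apply (1) with $r=2$ for $k=2,3$ and with $r=4$ for $k\ge4$. This gives

$$\mathbb E[K;K\ge2]\le2\sum_{k\ge2}\Pr(b_k=k)=O(m^2/N). \tag{14}$$

Let $\pi_k$ be the product of $1-1/l$ over the day steps $l$ with $2\le l\le k$. No night removes a member of $B$ before $\max(K,1)$ players remain, so $b_k\pi_k$ is a martingale until then. Optional stopping gives $m\pi_N=\sum_{k\ge1}k\pi_k\Pr(K=k)$, and therefore

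$$\Pr(K=1)=m\frac{(N-1)!!}{N!!}+O(m^2/N). \tag{15}$$

By Wallis's formula, $(N-1)!!/N!!$ is of order $N^{-1/2}$, and it is asymptotic to $\sqrt{\pi/(2N)}$ for odd $N$. By (1), $\Pr(a_1=0)\ge1-v\sqrt{2/N}$. The term $k=1$ of (3) now proves (13).

Next let $N$ be odd. Write $x_k$ for the $X$-mark of $z_k$ when $k$ is odd, and $y_k$ for its $Y$-mark when $k$ is even. Given the marks of the earlier victims, the living players are independent and uniform in a rectangle with a corner at the origin. So the ratios $x_k^2/x_{k+2}^2$, with $x_{N+2}=\sqrt N$, are independent and have laws $\mathrm{Beta}(k/2,1)$. Multiplying them shows that

$$x_k^2/N\ \text{ has law }\ \mathrm{Beta}\big(k/2,\,(N-k)/2+1\big).$$

Thus, for fixed $k$, $x_k$ converges in law to a variable $\chi_k$ with density proportional to $x^{k-1}e^{-x^2/2}$ on $(0,\infty)$. The same argument applies to $y_k$. The $v$-th smallest $X$-mark (taken as $0$ if $v=0$) tends to $\nu$ in probability, and the $m$-th smallest $Y$-mark tends to $\mu$. Consequently, for $i\ge1$,

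$$\Pr(a_1=0)\to2\Phi(-\nu),$$

$$\Pr(a_{2i}=0)\to\mathbb E\left(1-\frac{\nu}{\chi_{2i+1}}\right)_+^{2i}=\frac2{(2i-1)!!}\int_0^\infty t^{2i}\varphi(t+\nu)\,dt,$$

$$\Pr(K=1)\to\mathbb E\left[\frac\mu{\chi_2};\chi_2>\mu\right]=\sqrt{2\pi}\,\mu\,\Phi(-\mu),$$

$$\Pr(K\ge2i)\to\Pr(\chi_{2i}\le\mu)=e^{-\mu^2/2}\sum_{j\ge i}\frac{\mu^{2j}}{(2j)!!}.$$

Step $2i+1$ is a day, so $a_{2i+1}=0$ if and only if $a_{2i}=0$. Group the terms $2i$ and $2i+1$ in (3). Since $K$ is tight, we may pass to the limit term by term. The prefactor tends to $e^{\mu\nu}$, and $(2i)!!\,(2i-1)!!=(2i)!$, so the limit is (10). This proves (12) for $\mu>0$.

For $\mu=0$, (14) shows that the terms $k\ge2$ contribute $o(m/\sqrt N)$. Then (15) gives the limit $\sqrt{\pi/2}\cdot2\Phi(-\nu)$, as required. □

## 4. Tight Bounds of the Winning Probability with Detectives

Fix $d\ge1$ and define

$$F_d(\mu)=\int_0^\infty\frac{\nu^{d-1}}{(d-1)!}H(\mu,\nu)\,d\nu.$$

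By (12), the bounds (4)–(6) pass to $H$, with $\mu,\nu$ in place of $m/\sqrt N,v/\sqrt N$. Dominated convergence shows that $F_d(\mu)/\mu$ extends to a positive continuous function on $[0,\infty)$. Its value at zero, by integration by parts, is

$$\alpha_d=\frac1{d!}\int_0^\infty\nu^de^{-\nu^2/2}\,d\nu=\frac{2^{(d-1)/2}\,\Gamma((d+1)/2)}{d!}.$$

The bounds (5) and (6) also give $F_d(\mu)\sim\mu^d/d!$ as $\mu\to\infty$.

Let $g(s)$ count the $d$-tuples of distinct nonnegative integers with sum $s$, so that $g(s)\sim s^{d-1}/(d-1)!$. Both strategies below lead to sums of the following kind, where $s$ stands for the total number of queries that the detectives live to make.

**Lemma 3.** *Let $R\to\infty$, $1\le M=o(R)$ and $T=\lceil4M+R^{2/3}\rceil$. Suppose that $N_s=(1+o(1))R$, $v_s=(1+o(1))s$ and $m=(1+o(1))M$ are integers, with errors uniform in $0\le s<T$. Let $\Sigma$ be either of the sums*

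$$\sum_{s<T}g(s)P(N_s,v_s,m),\qquad\sum_{s<T}g(s)P^+(N_s,v_s,m).$$

*Then $\Sigma\asymp M(M+\sqrt R)^{d-1}$. If all $N_s$ are odd, or if $M/\sqrt R\to\infty$, then $\Sigma\sim R^{d/2}F_d(M/\sqrt R)$.*

**Proof.** Passing to subsequences, assume that $M/\sqrt R\to\mu\in[0,\infty]$.

Suppose $\mu=\infty$, and fix $\varepsilon>0$. By (6), the probabilities tend to $1$ uniformly for $s\le(1-\varepsilon)M$. By (5), the terms with $s\ge(1+\varepsilon)M$ sum to $o(M^d)$. Letting $\varepsilon\to0$ gives $\Sigma\sim M^d/d!$.

Suppose $\mu<\infty$. With $s=\lfloor\nu\sqrt R\rfloor$, the first sum satisfies

$$\frac{\Sigma}{MR^{(d-1)/2}}=\int_0^{T/\sqrt R}\frac{g(s)}{R^{(d-1)/2}}\cdot\frac{\sqrt R}{M}P(N_s,v_s,m)\,d\nu,$$

and likewise for $P^+$. By (4) and (5), both integrands are at most $C(1+\nu)^{d-1}e^{-\gamma\nu^2}$ for some $C,\gamma>0$. By (13) and monotonicity in $m$, they are bounded below by a positive constant on some fixed interval. This gives the order. If all $N_s$ are odd, (12) and dominated convergence give the limit $F_d(\mu)/\mu$. □

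The civilians will use one cryptographic result, which requires no computational assumption.

**Conclusion 2** (Rabin and Ben-Or [7]; see also [8], and [9] for composition). *Suppose at most $R$ players have broadcast and private channels, and fewer than half are corrupt. Any randomized function of their private inputs with a polynomial-size circuit can be evaluated by a polynomial-time protocol. Up to statistical error $2^{-R}$, the execution can be simulated using a trusted party who collects the inputs and announces only the output. Corrupt players may choose their inputs but cannot prevent the output. The errors add when such evaluations are made in sequence.*

**Theorem 4.** *Fix $d\ge1$ and consider the game of Section 2.*

(i) *There is a constant $C_d$ such that, whenever $1\le M\le R/C_d$,*

$$\frac1{C_d}\,\frac{M(M+\sqrt R)^{d-1}}{R^d}\le w(R,M,d)\le C_d\,\frac{M(M+\sqrt R)^{d-1}}{R^d}.$$

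(ii) *Let $R\to\infty$ and $1\le M=o(R)$. If $R$ is odd, or if $M/\sqrt R\to\infty$, then*

$$w(R,M,d)\sim R^{-d/2}F_d(M/\sqrt R).$$

**Proof.** Until the last step, assume $M=o(R)$ and let $T=\lceil4M+R^{2/3}\rceil=o(R)$.

*Step 1: the mafia's strategy.* Fix any protocol. Each mafia member talks and votes as an ordinary civilian in his seat would. For each night $t$, the mafia draws an independent uniform player $\xi_t$ from all $R$ players. If $\xi_t$ is a living civilian, he is the victim. Otherwise the victim is a freshly chosen uniform living civilian.

Let $t_i$ be the first $t$ for which $\xi_t$ is the $i$-th detective. That detective is dead after night $t_i$, so he makes at most $t_i-1$ queries. Put $s=\sum_i(t_i-1)$ and $t^*=\max_i t_i$. For each $s<T$ there are $g(s)$ possible tuples $(t_i)$, and each has probability at least

$$R^{-d}(1-d/R)^T=(1-o(1))R^{-d}. \tag{16}$$

Condition on one such tuple.

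Consider an observer who sees the identities of the detectives, all coins used in running the protocol, all messages and votes, all query results, and the victims with their roles. Call a living player *open* if he is not a detective and has not been queried. The observer's view has the same likelihood under every role assignment consistent with it. Indeed, mafia members act as ordinary civilians, and the probability of a given night victim does not depend on which of the other open players are mafia. Thus, given the view, the open mafia members form a uniform subset of the open players.

The first $t^*\le T$ rounds contain at most $2T$ queries and day eliminations. Each hits an open mafia member with conditional probability at most $M/(R-d-3T)$. Put $\varepsilon=\sqrt{T/R}$. By Markov's inequality, with probability $1-O(\varepsilon)$, at least $(1-\varepsilon)M$ mafia members are open after round $t^*$.

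*Step 2: play after round $t^*$.* All detectives are now dead, and the night victims are uniform. Regard the living queried civilians as certified and the open civilians as plain. Let $m$ count the open mafia members, and let $k$ count the living queried mafia members, whom we call *exposed*. Put $N=u+v+m$. We claim that at the start of any later day with $N>k$, given the observer's view,

$$\Pr(\text{mafia wins})\ge\mathcal N^kP, \tag{17}$$

where the right side is evaluated at the state $(u,v,m)$.

We use induction on $N+k$. The claim is trivial if $m=0$ or if no civilian is alive. Otherwise, if $N=k+1$, the mafia has a strict majority. It then wins surely, since each round removes at least one civilian and at most one mafia member. So let $N\ge k+2$, and condition on the view up to the naming of the day's victim.

If he is exposed, a night follows, and induction gives the bound $\mathcal N\mathcal N^{k-1}P$.

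Suppose he is not exposed. Let $Q$ be the analogue of $P$ for an urn starting with a night. It is increasing, and $P=\mathcal DQ$ and $Q=\mathcal NP$ on states with at least two players. From the state after the day, the mafia wins with probability at least $\mathcal N^kQ$. For $N\ge k+3$ this follows by induction. For $N=k+2$, either no open mafia member remains and $\mathcal N^kQ=0$, or the mafia has a strict majority.

Eliminating an open player is a day of the urn. By Lemma 1(c), eliminating a certified player gives at least as large a bound. By Lemma 1(a) and (b), the winning probability is therefore at least

$$\mathcal D\mathcal N^kQ\ge\mathcal N^k\mathcal DQ=\mathcal N^kP.$$

This proves (17).

After round $t^*$ we have $v,k\le s$ and $u\ge k$. On the likely event from Step 1, Lemma 1 bounds the right side of (17) below by

$$P\big(R-2t^*-2k,\ s,\ \lceil(1-\varepsilon)M\rceil\big).$$

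Together with (16), this gives

$$w(R,M,d)\ge(1-o(1))R^{-d}\sum_{s<T}g(s)P\big(N_s,s,\lceil(1-\varepsilon)M\rceil\big), \tag{18}$$

where $N_s$ minimizes the summand among the integers in $[R-4T,R]$ with the parity of $R$.

*Step 3: the civilians' protocol.* On the first day, every player $i$ gives every player $j$ an independent uniform $R$-bit key $\kappa_{ij}$. Call $(\kappa_{ij})_j$ the *row* of $i$. Each detective $i$ secretly draws independent uniform players $\zeta_{i,1},\dots,\zeta_{i,T}$ from all $R$ players. The protocol then has three stages.

- **Stage 1** consists of rounds $1,\dots,T$. Each day, a secure evaluation lets every player ask to be spared, and outputs a uniform living player who did not ask. Among the civilians, exactly the detectives ask. All civilians vote for the output. In round $t$, detective $i$ queries $\zeta_{i,t}$ if both are alive. If that player is a civilian, the detective sends him his row the next morning. To conceal this, all players send each other private messages of equal length, blank if necessary.

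- **Stage 2** lasts until a day begins with no living detective. Living detectives declare themselves, and the civilians vote for the declaring player with the lowest seat number. Each day removes a detective or a mafia member, so this stage has at most $M+d$ rounds.

- **Stage 3** is the rest of the game. A civilian is certified if he received a row from a player since revealed to be a detective. Each day there is a secure evaluation. Every player submits the keys he received from the detectives, and each certified player also submits a row and the name of its sender $i$. The row is *accepted* if it agrees with the keys from $i$ submitted by more than half of the living players. The output is a uniform living player without an accepted row, and the civilians vote for him.

The civilians have a strict majority throughout Stages 1 and 2. If they lack one at the start of a later day, we count the game as lost. By Conclusion 2, we may treat all evaluations as performed by a trusted party, with total error $O(R2^{-R})$.

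The rows of certified players are always accepted. A mafia member's row is accepted only if it contains a key sent by a detective to a civilian. Compare the game with one in which mafia rows are always rejected. There the mafia's view is independent of those keys, and it makes at most $R^3$ guesses. The two games agree until a guess is correct. So, with error at most $R^32^{-R}$, we may assume that mafia rows are rejected.

*Step 4: analysis of the protocol.* Let $\ell_i$ count the rounds of Stage 1 at whose end detective $i$ is alive, and put $S=\sum_i\ell_i$.

No detective is eliminated by day in Stage 1. Given the mafia's view during this stage, the living detectives form a uniform subset of the living civilians, since all placements consistent with the view give it the same likelihood. A night with $j$ living detectives therefore removes one with probability at most $j/(R-M-2T)$. If $S=s<T$, all detectives die in Stage 1, and there are $g(s)/d!$ possible sets of nights for their deaths. Hence

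$$\Pr(\text{Stage 3 is reached and }S=s)\le\frac{g(s)}{(R-M-2T)^d}. \tag{19}$$

The roles, the eliminations and the mafia's view in Stages 1 and 2 are jointly independent of the draws $\zeta_{i,t}$. Condition on the former. The certified players are the living civilians among the $S$ draws with $t\le\ell_i$. Given their number $v$, they form a uniform subset of the living civilians.

This uniformity persists during Stage 3, even if the mafia is told $v$ and the type of every victim. So, whomever the mafia chooses, Stage 3 follows the urn. If the mafia holds at least half of the urn at the start of a day, it does so at the start of every later day, and it has a member among the last two survivors. By Lemma 1, the mafia therefore wins with conditional probability at most $P^+(N,v,M)$. Here $N\ge R-2(T+M+d)$ is the population at the start of Stage 3, and it has the parity of $R$.

It remains to compare $v$ with $S$. Reveal the $S$ draws one at a time. Each fails to be a new living civilian with conditional probability at most

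$$\delta=\frac{M+2(T+M+d)+dT}{R}=o(1).$$

Put $\varepsilon'=(\log(1/\delta))^{-1/2}$ and $\rho=2\delta^{\varepsilon'}$. Both tend to zero. If $S\ge s\ge1$, a union bound over the sets of failures among the first $s$ draws gives $\Pr(v<(1-\varepsilon')s)\le\rho^s$.

Let $v_s=\lceil(1-\varepsilon')s\rceil$, and let $N'_s$ maximize $P^+(N,v_s,M)$ over the admissible $N$. By (19),

$$\begin{aligned}w(R,M,d)\le{}&(1+o(1))R^{-d}\Big[\sum_{s<T}g(s)P^+(N'_s,v_s,M)+\sum_{s\ge1}g(s)\rho^s\Big]\\&+P^+(N'_T,v_T,M)+\rho^T+O(R^32^{-R}).\end{aligned}\tag{20}$$

The second sum in the brackets is $o(1)$. Since $T\ge4M$ and $T^2/R\ge R^{1/3}$, (5) shows that the second line is smaller than every power of $1/R$.

*Step 5: combining the bounds.* Lemma 3, applied to (18) and (20), proves (ii). It also shows that $w(R,M,d)\asymp M(M+\sqrt R)^{d-1}/R^d$ along every sequence with $M=o(R)$. If (i) were false, then for each $j$ there would be $1\le M_j\le R_j/j$ for which the ratio of these two quantities lies outside $[1/j,j]$. This is a contradiction. □

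## 5. Further Discussions and Open Problems

The two ends of Theorem 4(ii) are

$$w(R,M,d)\sim\alpha_d\frac{M}{R^{(d+1)/2}}\qquad(M\ll\sqrt R,\ R\text{ odd}),$$

$$w(R,M,d)\sim\frac1{d!}\left(\frac MR\right)^d\qquad(\sqrt R\ll M\ll R).$$

The proof explains the difference. A mafia much larger than $\sqrt R$ wins essentially when it removes all detectives before they have made $M$ queries in total. A much smaller mafia can tolerate about $\sqrt R$ queries, but must then survive an urn that it wins with probability only of order $M/\sqrt R$.

Since $\alpha_1=1$, the quantity discussed in [2] satisfies $w(R,1,1)\sim1/R$ for odd $R$. Integrating (11) gives the whole curve for one detective:

$$F_1(\mu)=\mu\Phi(\mu)+\varphi(\mu)+\frac{2\Phi(\mu)-1}{2\mu}-\frac{\sqrt{2\pi}}{\mu}\big(\varphi(\mu)-\mu\Phi(-\mu)\big)\big(2e^{\mu^2/2}\Phi(\mu)-1\big).$$

The ratio $F_1(\mu)/\mu$ tends to $1$ at both ends, but $F_1(1)=1.054\ldots$. Theorem 4(i) also closes the gap in Conclusion 1. For $d=1$ and small $\eta$, those bounds have orders $\eta^3$ and $\sqrt\eta$, and the true order is $\eta$.

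Our upper bound uses both private channels and the announcement of roles. Within this model, two cases remain open. For even $R$ and $M=O(\sqrt R)$, we have determined the order but not the constant. A day may then begin with the two sides equal in number, and Conclusion 2 does not apply to such a day. We have also kept $d$ fixed, and we do not know how fast it may grow with $R$ before Theorem 4(ii) fails.

## 6. Conclusion

With private messages, revealed roles and a fixed number $d\ge1$ of detectives, a mafia of size $M=o(R)$ wins with probability of order $M(M+\sqrt R)^{d-1}/R^d$. For odd $R$, and for either parity when $M\gg\sqrt R$, we have found the exact asymptotic value. Although $\sqrt R$ is no longer the balanced mafia size, it is still the scale at which the formula for the mafia's winning probability changes.
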